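\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem*{hypH}{Hypothesis $(H)$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\lell}{\curlyeqprec}
\newcommand{\Eff}[1]{\mathcal{#1}\mathrm{Eff}}

\title{A short proof of external and internal stability\\
for set-valued optimization under Gamma-cone convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Larrouy established the external and internal
stability of relaxed and Geoffroy minimal solutions to set-valued optimization
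problems whose objective and domain are both perturbed. We give a shorter,
self-contained proof. One transitive relation between sequences of sets accounts
for the large lower preorder and for both inequalities of the sequential
Gamma-cone convergence. The four stability theorems then reduce to two chains of
three inequalities.

\section{Introduction}

In Kuroiwa's approach to set-valued optimization \cite{KUR01}, the values of the
objective are compared as sets, through a preorder induced by a convex cone.
Approximating the data raises two questions. External stability asks whether
solutions of the approximate problems accumulate at solutions of the original
one. Internal stability asks whether each original solution is matched or
improved by such an accumulation point.

These notions are due, in set optimization, to Guti\'errez \textit{et al.}
\cite{GMM16}. Karuna and Lalitha \cite{KLA19} studied them by means of a Gamma
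convergence, a tool used in vector optimization by Oppezzi and Rossi
\cite{ORO08}. Building on Geoffroy and Larrouy \cite{GLA22}, Larrouy
\cite{LAR25} introduced the sequential Gamma-cone convergence. His main result
is the external and internal stability of relaxed and Geoffroy minimal solutions
under this convergence \cite[Theorems 4.4, 4.6, 4.7 and 4.8]{LAR25}. We know of
no other proof of it.

The proofs in \cite{LAR25} measure errors by interior vectors of the cone. To
remove an error, they pass from the large preorder to the strict one and back
again. This requires a two-part conversion lemma (Lemma 2.4 there), which rests
on an inclusion for closures (Proposition 2.3), itself derived from a theorem of
Tanaka and Kuroiwa \cite{TKU93}. The last theorem also invokes a mixed
transitivity rule (Remark 2.1) and a characterization of proper sets taken from
\cite{GLA22} (Proposition 2.5).

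We show that none of these is needed. We measure errors by balls and put them
into the definition of a preorder on \emph{sequences} of sets. For constant
sequences this is the large preorder, by the definition of closure, so passing to
the limit becomes an application of transitivity. The general plan (extract a
subsequence and compare it with a recovery sequence) is the classical one of
Gamma convergence \cite{BRA06}, and we use the converse and domination hypotheses
as Larrouy does. Our preorder says that a Hausdorff excess tends to zero. That
excess is a standard quantity, and its symmetric version appears for instance in
Han \cite[Definition 2.5]{HAN26}. Our contribution is the shorter argument it
permits.

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:asym} introduces
the preorder. Section \ref{sec:stab} proves the stability theorems, including the
strong and Pareto cases, and Section \ref{sec:concl} concludes. The level-set
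results of \cite[Section 3]{LAR25} play no part in these theorems and are not
treated.

\section{Preliminaries and notations}\label{sec:prelim}

\subsection{Background materials}

Let $X$ and $Z$ be real normed spaces and let $C\subsetneq Z$ be a closed convex
cone with nonempty interior. We write $\B_r$ for the open ball of $Z$ with center
$0$ and radius $r$, and $\N=\{1,2,\dots\}$. For nonempty $A,B\subseteq Z$, the
lower, large lower and strict lower relations are
\begin{align*}
A\preceq B &\iff B\subseteq A+C,\\
A\lell B &\iff B\subseteq \cl(A+C),\\
A\prec B &\iff A+\varepsilon\preceq B \text{ for some } \varepsilon\in\inte C.
\end{align*}
We write $A\approx B$ when $A\lell B$ and $B\lell A$. A set $A$ is $C$-closed if
$A+C$ is closed.

\subsection{Minimality concepts}

Let $D\subseteq X$ be nonempty and let $F$ assign a nonempty subset of $Z$ to
each point of $D$.

\begin{definition}[Minimal solutions]
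A point $x\in D$ is
\begin{itemize}
\item relaxed minimal if no $y\in D$ satisfies $F(y)\prec F(x)$;
\item Geoffroy minimal if $y\in D$ and $F(y)\lell F(x)$ imply $F(x)\lell F(y)$;
\item Pareto minimal if $y\in D$ and $F(y)\preceq F(x)$ imply $F(x)\preceq F(y)$;
\item strong minimal if $F(x)\preceq F(y)$ for all $y\in D$.
\end{itemize}
The sets of such points are denoted by $\Eff R$, $\Eff G$, $\Eff P$ and $\Eff S$.
\end{definition}

\noindent The perturbed problems have data $(F_n,D_n)$ of the same kind, and
their solution sets are $\Eff R_n$, $\Eff G_n$, $\Eff P_n$ and $\Eff S_n$. A
sequence $\{x_n\}$ is \emph{admissible} if $x_n\in D_n$ for all $n\in\N$.

\section{Asymptotic comparison of sequences of sets}\label{sec:asym}

Fix an infinite set $N\subseteq\N$. In this section, ``eventually'' means for all
large $n\in N$.

\begin{definition}[Asymptotic preorder]
For sequences $\{A_n\}$ and $\{B_n\}$ of nonempty subsets of $Z$, we write
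$A_n\lesssim B_n$ (along $N$) if, for every $r>0$,
\[
B_n\subseteq A_n+C+\B_r \quad\text{eventually.}
\]
A single set is regarded as a constant sequence.
\end{definition}

\begin{lemma}\label{lem:order}
\begin{itemize}
\item[$(a)$] The relation $\lesssim$ is transitive, and is preserved when the
same vector is added to both sides.
\item[$(b)$] For single sets, $A\lesssim B$ is equivalent to $A\lell B$. In
particular, $\lell$ is transitive.
\item[$(c)$] We have $A_n\lesssim B_n$ if $A_n\lell B_n$ eventually, and also if,
for each $\varepsilon\in\inte C$, $A_n-\varepsilon\lell B_n$ eventually.
\item[$(d)$] If $A_n+\varepsilon\lesssim B_n$ for some $\varepsilon\in\inte C$,
then $A_n\prec B_n$ eventually.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ We have $(C+\B_{r/2})+(C+\B_{r/2})\subseteq C+\B_r$, and translations
preserve inclusions.

$(b)$ This is the identity $\cl(A+C)=\bigcap_{r>0}(A+C+\B_r)$.

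$(c)$ If $\|v\|<r$, then $\cl(A_n-v+C)\subseteq A_n+C+\B_r$. Take $v=0$ in the
first case, and a small positive multiple of a point of $\inte C$ in the second.

$(d)$ Choose $r>0$ with $\varepsilon/2+\B_r\subseteq C$. Eventually
$B_n\subseteq A_n+\varepsilon+C+\B_r\subseteq A_n+\varepsilon/2+C$.
\end{proof}

\section{Stability results for set-valued minimization problems}\label{sec:stab}

We recall the convergence of \cite[Definitions 4.1 and 4.3]{LAR25}.

\begin{definition}[Sequential Gamma-cone convergence]
The data $(F_n,D_n)$ sequentially Gamma-cone converge to $(F,D)$ when the
following hold.
\begin{itemize}
\item[$(\Gamma_1)$] Every admissible sequence has a cluster point in $D$.
\item[$(\Gamma_2)$] If $\{x_n\}$ is admissible, $x_n\to x\in D$ and
$\varepsilon\in\inte C$, then $F(x)-\varepsilon\lell F_n(x_n)$ for large $n$.
\item[$(\Gamma_3)$] Every $y\in D$ has a \emph{recovery sequence}: an admissible
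sequence $y_n\to y$ such that, for each $\varepsilon\in\inte C$,
$F_n(y_n)-\varepsilon\lell F(y)$ for large $n$.
\end{itemize}
\end{definition}

\noindent In \cite{LAR25}, $(\Gamma_1)$ is expressed by calling $(\{D_n\},D)$ a
Kuratowski pair, and the inequality in $(\Gamma_3)$ has the equivalent form
$F_n(y_n)\lell F(y)+\varepsilon$. \emph{This convergence is assumed in all the
results of this section.}

\begin{lemma}[Passage to the limit]\label{lem:limit}
Let $\{x_n\}$ be admissible and converge to $x\in D$ along an infinite set $N$.
Let $\{y_n\}$ be a recovery sequence for $y\in D$. Then, along $N$,
\begin{equation}\label{eq:gamma}
F(x)\lesssim F_n(x_n)\qquad\text{and}\qquad F_n(y_n)\lesssim F(y).
\end{equation}
Consequently,
\begin{equation}\label{eq:limit}
F_n(x_n)\lell F_n(y_n)\ \text{ for large } n\in N
\quad\Longrightarrow\quad F(x)\lell F(y).
\end{equation}
\end{lemma}

\begin{proof}
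Replace the terms $x_n$ with $n\notin N$ by those of a recovery sequence for $x$.
The resulting sequence $\{x_n'\}$ is admissible, converges to $x$ and agrees with
$\{x_n\}$ on $N$. By Lemma \ref{lem:order}$(c)$, condition $(\Gamma_2)$ for
$\{x_n'\}$ and condition $(\Gamma_3)$ give \eqref{eq:gamma}. Under the premise of
\eqref{eq:limit}, we obtain
\[
F(x)\lesssim F_n(x_n)\lesssim F_n(y_n)\lesssim F(y),
\]
so $F(x)\lell F(y)$ by Lemma \ref{lem:order}$(a)$ and $(b)$.
\end{proof}

\noindent We begin with external stability.

\begin{theorem}[External stability of relaxed minimal solutions]\label{th:extR}
If $x_n\in\Eff R_n$ for all $n$, then $\{x_n\}$ has a cluster point in $D$, and
every such point belongs to $\Eff R$.
\end{theorem}

\begin{proof}
Existence is $(\Gamma_1)$. Let $x_n\to x\in D$ along $N$, and suppose that
$F(y)+\varepsilon\preceq F(x)$ with $y\in D$ and $\varepsilon\in\inte C$. For a
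recovery sequence $\{y_n\}$ of $y$, \eqref{eq:gamma} gives
\[
F_n(y_n)+\varepsilon\lesssim F(y)+\varepsilon\lesssim F(x)\lesssim F_n(x_n).
\]
By Lemma \ref{lem:order}$(d)$, $F_n(y_n)\prec F_n(x_n)$ for large $n\in N$, which
contradicts $x_n\in\Eff R_n$.
\end{proof}

\noindent The Geoffroy case uses the following hypothesis from
\cite[Definition 4.5]{LAR25}.

\begin{definition}[Sequential lower converse property]
This property holds if, whenever admissible sequences $y_n\to y\in D$ and
$x_n\to x\in D$ satisfy $F(y)\lell F(x)$, we have $F_n(y_n)\lell F_n(x_n)$ for
large $n$.
\end{definition}

\begin{theorem}[External stability of Geoffroy minimal solutions]\label{th:extG}
Assume the sequential lower converse property. If $x_n\in\Eff G_n$ for all $n$,
then $\{x_n\}$ has a cluster point in $D$, and every such point belongs to
$\Eff G$.
\end{theorem}

\begin{proof}
Existence is $(\Gamma_1)$. Let $x_n\to x\in D$ along $N$, let $y\in D$ satisfy
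$F(y)\lell F(x)$, and take a recovery sequence $\{y_n\}$ for $y$. The converse
property, applied to $\{y_n\}$ and the sequence $\{x_n'\}$ from the proof of
Lemma \ref{lem:limit}, gives $F_n(y_n)\lell F_n(x_n)$ for large $n\in N$. The
minimality of $x_n$ gives the reverse inequality, so $F(x)\lell F(y)$ by
\eqref{eq:limit}.
\end{proof}

\noindent Internal stability uses a domination property for a given type
$\mathcal T$ of solution.

\begin{hypH}
For all $n$ and all $u\in D_n$, some $v\in\Eff T_n$ satisfies
$F_n(v)\lell F_n(u)$.
\end{hypH}

\noindent This is assumption $(b)$ of \cite[Theorems 4.7 and 4.8]{LAR25} as it is
used in the proofs there, that is, for the perturbed problems (see Example
\ref{ex:H}). It is stated there with $\preceq$, which implies $\lell$.

\begin{theorem}[Internal stability of Geoffroy and relaxed minimal solutions]
\label{th:int}
Let $\mathcal T\in\{\mathcal G,\mathcal R\}$ and assume $(H)$. For every
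$y\in\Eff T$, there is a sequence $x_n\in\Eff T_n$ with a cluster point
$x\in\Eff T$ such that $F(x)\lell F(y)$. If $\mathcal T=\mathcal G$, then
$F(x)\approx F(y)$.
\end{theorem}

\begin{proof}
Take a recovery sequence $\{y_n\}$ for $y$ and, by $(H)$, points $x_n\in\Eff T_n$
with $F_n(x_n)\lell F_n(y_n)$. By $(\Gamma_1)$ they have a cluster point
$x\in D$, and $F(x)\lell F(y)$ by \eqref{eq:limit}.

If $\mathcal T=\mathcal R$, then $x\in\Eff R$ by Theorem \ref{th:extR}. If
$\mathcal T=\mathcal G$, the minimality of $y$ gives $F(x)\approx F(y)$.
Moreover, if $w\in D$ and $F(w)\lell F(x)$, then $F(w)\lell F(y)$, whence
$F(x)\lell F(y)\lell F(w)$. Thus $x\in\Eff G$.
\end{proof}

\noindent This completes the proof of
\cite[Theorems 4.4, 4.6, 4.7 and 4.8]{LAR25}. The other two solution concepts,
considered in \cite[Remark 4.9]{LAR25}, follow at once.

\begin{corollary}[Strong and Pareto minimal solutions]\label{cor}
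Suppose that $F$ has $C$-closed values.
\begin{itemize}
\item[$(a)$] Theorem \ref{th:extG} holds with $\mathcal S$ in place of
$\mathcal G$, even without the converse property.
\item[$(b)$] Theorem \ref{th:extG} holds with $\mathcal P$ in place of
$\mathcal G$ if the $F_n$ also have $C$-closed values.
\item[$(c)$] Theorem \ref{th:int} holds for
$\mathcal T\in\{\mathcal P,\mathcal S\}$, with $F(x)\approx F(y)$.
\end{itemize}
\end{corollary}

\begin{proof}
The relations $\preceq$ and $\lell$ agree on $C$-closed sets, which gives $(b)$.
If $x_n\in\Eff S_n$, the premise of \eqref{eq:limit} holds for every $y\in D$,
which gives $(a)$. For $(c)$, the first paragraph of the proof of Theorem
\ref{th:int} gives $F(x)\preceq F(y)$, and the minimality of $y$ gives
$F(y)\preceq F(x)$. By transitivity, $x$ is minimal of the same type as $y$.
\end{proof}

\noindent The next two examples are not needed for the proofs. They explain why
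$(H)$, and the closedness in Corollary \ref{cor}$(b)$, cannot be imposed on the
limit problem alone. In both, $X=\R$, $Z=\R^2$ and $C=\R^2_+$.

\begin{example}\label{ex:H}
Let $D=\{0,2\}$, $D_n=(0,1/n)\cup\{2\}$ and $F_n=F$, where $F(2)=\{(-1,2)\}$ and
$F(t)=\{(t,t)\}$ for $t\neq2$. An admissible sequence either tends to $0$ or
equals $2$ infinitely often, and the values converge along every convergent
admissible sequence. Hence $(\Gamma_1)$--$(\Gamma_3)$ hold. Since $F(0)$ and
$F(2)$ are incomparable, $\Eff G=\Eff R=D$, so the limit problem has the
domination property. However, $F(t/2)\prec F(t)$ for $t\in(0,1/n)$, and
$\Eff G_n=\Eff R_n=\{2\}$. These sets are nonempty, yet the conclusion of Theorem
\ref{th:int} fails for $y=0$.
\end{example}

\begin{example}
Let $D=D_n=\{0,1\}$, $F(0)=C$, $F_n(0)=\inte C$ and $F(1)=F_n(1)=\{(1,0)\}$.
Since $F_n(t)\approx F(t)$ for $t=0,1$, conditions $(\Gamma_1)$--$(\Gamma_3)$ and
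the converse property hold. But $(1,0)$ is a nonzero boundary point of $C$, so
$1\in\Eff P_n$ for all $n$, while $1\notin\Eff P$.
\end{example}

\section{Conclusion and open questions}\label{sec:concl}

The four stability theorems come from the two inequalities in \eqref{eq:gamma}.
Joining them through a comparison of perturbed values gives \eqref{eq:limit}, and
joining them through a strict comparison of limit values gives Theorem
\ref{th:extR}. The argument uses neither the closedness of $C$ nor the
properness condition $F(x)+C\neq Z$ assumed in \cite{LAR25}.

Larrouy \cite[Section 5]{LAR25} asks whether the domination property holds
whenever minimal solutions exist. The perturbed problems of Example \ref{ex:H}
show that it does not. He also asks about stability when the cone is perturbed.
Our preorder depends on a fixed cone, and we leave that question open.

\end{document}
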